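# Data Thinning for Poisson Factor Models with Many Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to determine the number $q$ of factors in a Poisson factor model for an $n\times p$ count matrix. Let $N=\max(n,p)$, and let $\sigma_q^2$ be the strength of the weakest factor. The best guarantee we know for a growing number of factors requires $\sigma_q^2\gg qN$, which confines $q$ to $o(\sqrt{\min(n,p)})$. For bounded log-intensities, we construct a polynomial-time data thinning criterion that is consistent once $\sigma_q^2\ge N\exp(C\sqrt{\ln N\ln\ln N})$, with no other condition on $q$, $n$, or $p$. Lower bounds show that the minimax threshold is $N^{1+o(1)}$ for every aspect ratio and every bound $K\ge2$ on the number of factors. The threshold is at least of order $N\ln N$ when polynomially many factors are allowed. Variants of the criterion cover a fixed number of samples or variables, and unbounded factors.

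**Keywords:** Bias correction; Factor analysis; Minimax lower bound; Model selection; Poisson thinning

## 1. Introduction

Word frequencies, sequencing reads, and many other measurements come as large tables of counts. The Poisson factor model summarizes such a table by assuming that the log-intensities have low rank after centering. The rank must be learned from the data, which is hardest when the factors are numerous and each explains little of the variation.

Most selection rules descend from the information criteria of Bai and Ng (2002). Chen and Li (2022) and Liu et al. (2023) developed versions for generalized factor models. Wang et al. (2025) used data thinning (Neufeld et al. 2024) to estimate the penalty, obtaining the Information Criterion via Data Thinning (ICDT). Their main result, Theorem 2, gives consistency as $n,p\to\infty$ with $n=o(p^4)$ and $\ln p=o(n^{3/4})$. More recently, Kapner and Miller (2026) used thinning as a rank diagnostic in generalized bilinear models.

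To our knowledge, the strongest result for weak or numerous factors is Theorem 4 of Chen and Li (2022). Write $N=n\vee p$ and $m=n\wedge p$, and let $\sigma_q$ be the smallest nonzero singular value of the centered log-intensity matrix. For complete data, their assumptions imply bounded log-intensities and $\sigma_q^2\gg qN$. Since then $q\sigma_q^2=O(np)$, they force $m\to\infty$ and $q=o(\sqrt m)$.

In this article, we replace the multiplier $q$ by $N^{o(1)}$. Theorem 1 shows that a spectral criterion based on thinning is consistent whenever
$$\sigma_q^2\ge N\exp\big(C\sqrt{\ln N\ln\ln N}\big).$$
For square matrices, this raises the admissible number of factors from $o(n^{1/2})$ to $n^{1-o(1)}$. Theorem 2 weakens the condition $\sigma_q^2\gg qN$ for small $q$ as well, and allows $m$ to be fixed. Theorem 3 treats strong but unbounded factors, with $N\to\infty$ as the only condition on the dimensions. Theorem 4 shows that the exponent of $N$ cannot be lowered for any shape of matrix, and that a diverging multiplier is needed when there are many factors.

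Several ingredients have precedents.

- Kenney, Gu, and Huang (2021) used approximately unbiased log transformations for Poisson principal components. Our transformations are related to the entropy estimators of Schürmann (2004), and Theorem 3 borrows the smoothing of Orlitsky, Suresh, and Wu (2016).
- We use the generalized jackknife of Schucany, Gray, and Owen (1971), studied in high dimensions by Koltchinskii and Li (2023). Treating the bias and fluctuation of a spectral estimator separately follows Koltchinskii and Xia (2016).
- The lower bounds use moment matching (Cai and Low 2011; Wu and Yang 2016) and an inequality for exponential polynomials in the spirit of Tijdeman (1971). For a fixed number of binary variables, Cui and Xu (2026) showed that a change in the latent distribution can conceal a weak factor.

## 2. Poisson Factor Model and Factor Strength

We observe independent counts
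$$X_{ij}\sim\mathrm{Poisson}(e^{\theta_{ij}}),\qquad M=(\theta_{ij})=\mathbf 1\alpha^\top+FL^\top\in\mathbb R^{n\times p},$$
where the factors are nonrandom and centered. Let $J=I_n-\mathbf 1\mathbf 1^\top/n$. The number of factors $q\ge1$ is the rank of $\Gamma=JM=FL^\top$, and $\sigma_q$ is the $q$th singular value of $\Gamma$. Except in Theorem 3, we assume the following.

**(B)** $\max_{i,j}|\theta_{ij}|\le B$ for a known constant $B\ge1$.

No assumption is made on the ratio of the largest to the smallest nonzero singular value.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{L^a}$ and $\|\cdot\|_{\psi_2}$ for the moment and sub-Gaussian norms. Positive constants $c,C$, and the meaning of "large $N$", depend only on $B$, and on $\epsilon$ where it appears. Put
$$\bar m=m\vee\sqrt N,\qquad \omega=\sqrt{\ln N\ln\ln N}.$$

Assigning each counted event uniformly at random to one of $1/\pi$ folds produces independent matrices with independent $\mathrm{Poisson}(\pi e^{\theta_{ij}})$ entries (Last and Penrose 2017). This is the only property of thinning that we use.

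## 3. Determining the Number of Factors

We first transform the folds into nearly unbiased observations of $M$, and then count eigenvalues. All proofs are in the supplementary material below.

### 3.1. Bias-Corrected Log Counts

For an absolutely summable sequence $w$ with $w(0)=1$, define
$$h_w(x)=\sum_{l=1}^x\frac{1-w(l)}{l}.$$
Fix an integer $\kappa$ with $e^{2B}(1-e^{-4B})^\kappa\le1/(100B)$. Given an integer $D\ge1$ and a pilot value $t\in[-B,B]$, define $w$ by
$$\sum_l \frac{w(l)(\pi e^t u)^l}{l!}=(1-u)^D(1-e^{-2B}u)^{\kappa D}.\tag{1}$$
Let $\mathbb E_\theta$ refer to $X\sim\mathrm{Poisson}(\pi e^\theta)$. The transformation and its bias are
$$g_D(x;t)=t+h_w(x)-\mathbb E_t h_w(X),\qquad b_D(\theta;t)=\mathbb E_\theta g_D(X;t)-\theta .$$
Both are applied to matrices entrywise.

**Proposition 1.** (a) For any $w$ as above, any $\lambda>0$, and $X\sim\mathrm{Poisson}(\lambda)$,
$$\lambda\frac{d}{d\lambda}\mathbb Eh_w(X)=1-\mathbb Ew(X),\qquad \|h_w(X)-\mathbb Eh_w(X)\|_{\psi_2}\le C\sum_l|w(l)|.$$

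(b) For $\theta,t\in[-B,B]$, the centered variable $g_D(X;t)-\mathbb E_\theta g_D(X;t)$ has sub-Gaussian norm at most $(2D/\pi)^{CD}$, and
$$|\partial_\theta b_D(\theta;t)|\le\Big(\frac{|\theta-t|}{100B}\Big)^D,\qquad |b_D(\theta;t)|\le|\theta-t|\Big(\frac{|\theta-t|}{100B}\Big)^D.\tag{2}$$

Thus the transformation shrinks a large pilot error and almost eliminates a small one.

### 3.2. Spectral Criterion via Data Thinning

Let $Y'$ and $Y''$ be two transformed folds. Let $Z'$ and $Z''$ be $JY'$ and $JY''$, transposed if $n<p$, so that both are $N\times m$. Denote by $\gamma_1\ge\dots\ge\gamma_m$ the eigenvalues of
$$S=(Z'^\top Z''+Z''^\top Z')/2 .$$
For a penalty $f>0$, define
$$\hat q=\operatorname*{argmax}_{0\le k\le m}\Big\{\sum_{l\le k}\gamma_l-kf\Big\}=\#\{l:\gamma_l>f\},\tag{3}$$
taking the smallest maximizer.

The sum in (3) is the maximum of $\{\|(Z'+Z'')P\|_F^2-\|(Z'-Z'')P\|_F^2\}/4$ over projections $P$ of rank $k$. As in ICDT, the discrepancy between two folds measures how much of the fit is noise.

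**Proposition 2.** Suppose that $Y'$ and $Y''$ are independent, have independent entries, and have common mean $M+R$. Suppose that their centered entries have sub-Gaussian norms at most $v$. There is an absolute constant $C$ such that, if
$$C\big(v^2\sqrt{N\bar m}+\|R\|_F^2\big)\le f\le\sigma_q^2/8,$$
then $\mathbb P(\hat q\ne q)\le Ce^{-\sqrt N}$. Condition (B) is not needed.

### 3.3. Selection with an Arbitrary Number of Factors

The squared Frobenius error of a pilot is typically of order $qN$, which explains the multiplier $q$ in earlier results. By (2), we can avoid it if this error is spread thinly over the entries.

Let $\phi_\tau$ be the odd function that vanishes on $[0,\tau]$, equals the identity on $[2\tau,\infty)$, and is linear in between. Let $\Phi_\tau$ apply $\phi_\tau$ to the singular values of a matrix. Set
$$\Psi_\tau(Y)=(I-J)Y+\Phi_\tau(JY),\qquad c_k=\frac{(-1)^{D-k}k^D}{k!(D-k)!}\quad(1\le k\le D).$$

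**Proposition 3.** (a) The map $\Psi_\tau$ is 2-Lipschitz in the Frobenius norm.

(b) Assume (B), $0<\sigma\le\sigma_q$, and $1\le D\le\sqrt{\ln N}$. Let $E_1,\dots,E_D$ be iid matrices with independent centered entries of sub-Gaussian norm at most $v$, where $v\ge1$. Let $\bar E_k$ be the average of the first $k$, and put
$$U=\sum_{k=1}^Dc_k\Psi_{\sigma/4}(M+\bar E_k)-M,\qquad \delta=v^2(\ln N)^2\sqrt N/\sigma .$$
If $\delta\le1$ and $N$ is large, then
$$\max_{i,j}\|U_{ij}\|_{L^{2D+2}}\le C^D(\delta+vN\delta^D).$$

This bound does not involve $q$, and it leads to the following procedure. Given $f$, let
$$D=\lceil(\ln N)/\omega\rceil,\qquad T=\lceil2\ln N\rceil,\qquad\sigma=\sqrt{8f}.$$
Thin the data into $TD+2$ folds, set $\hat M_0=0$, and repeat two steps for $r=0,\dots,T-1$.

*Step 1.* Transform $D$ unused folds by $g_D(\cdot;\hat M_r)$. Let $\bar Y_k$ be the average of the first $k$ results.

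*Step 2.* Let $\hat M_{r+1}$ be $\sum_kc_k\Psi_{\sigma/4}(\bar Y_k)$ with its entries clipped to $[-B,B]$.

Finally, transform the last two folds by $g_D(\cdot;\hat M_T)$ and compute (3). The procedure uses $O((\ln N)^{3/2})$ spectral decompositions and needs no upper bound on $q$.

**Theorem 1.** Assume (B). There is a constant $C_0$ such that, for large $N$, if
$$Ne^{C_0\omega}\le f\le\sigma_q^2/8,$$
then $\mathbb P(\hat q\ne q)\le C/N$.

For example, let $\Gamma$ consist of $q$ orthogonal centered sign vectors, each repeated in $p/q$ columns. Then $\sigma_q^2=np/q$, and Theorem 1 applies up to $q=me^{-C_0\omega}/8$.

### 3.4. Few Factors and Unbounded Factors

When $q$ is small, a simpler pilot gives a better bound. Thin the data into three folds, and let $Y$ be the first fold transformed by $g_1(\cdot;0)$. Take $\tau=C_1\sqrt N$ for a sufficiently large constant $C_1$. Starting from $\hat M=0$, replace $\hat M$ by the clipped value of $\Psi_\tau\{Y-b_1(\hat M;0)\}$, a total of $\lceil\ln N\rceil$ times. Transform the other two folds by $g_D(\cdot;\hat M)$ and compute (3).

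**Theorem 2.** Assume (B). For any $D\ge1$, if
$$C\big\{(D+1)^{CD}\sqrt{N\bar m}+e^{-D}qN\big\}\le f\le\sigma_q^2/8,$$
then $\mathbb P(\hat q\ne q)\le Ce^{-\sqrt N}$.

For $D=1$ the lower limit is $O(qN)$. It is $o(qN)$ if $N/m\to\infty$ and $D$ grows slowly enough. If $m\le N^{1-\epsilon}$, the choice $D=\lceil c\ln N/\ln\ln N\rceil$ makes it $O(qN^{1-c/\ln\ln N})$. In particular, Theorem 2 covers the very thin matrices for which the condition of Theorem 1 cannot hold.

For strong factors, neither a pilot nor (B) is needed. Let $\beta=1\vee(\sqrt{\ln N}/4)$ and
$$w(l)=(1-\beta)^l\,\mathbb P\{\mathrm{Poisson}(\beta)\ge l\}.$$
Thin the data into two folds, transform both by $h_w$, and compute (3) with $f=np/\ln\ln\ln N$.

**Theorem 3.** Suppose that $\liminf\sigma_q^2/(np)>0$ and that $(np)^{-1}\sum_{i,j}|\theta_{ij}|^{2+\epsilon}=O(1)$ for some $\epsilon>0$. Then $\mathbb P(\hat q=q)\to1$ as $n\vee p\to\infty$.

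## 4. Minimax Lower Bounds

Let $\mathcal M(K,s)$ be the set of $n\times p$ matrices satisfying (B), $1\le q\le K$, and $\sigma_q^2\ge s$. Define
$$\mathcal R(K,s)=\inf_{\tilde q}\sup_{M\in\mathcal M(K,s)}\mathbb P(\tilde q\ne q),\qquad s^*=\inf\{s:\mathcal R(K,s)\le1/4\}.$$
The first infimum includes randomized estimators, and an empty supremum is zero.

**Theorem 4.** As $N\to\infty$, we have $\mathcal R(K,s)\ge1/2-o(1)$, uniformly in each of the following cases:

(a) $m\ge3$, $K\ge2$, and $s\le N\exp\big(-C\ln N\sqrt{\ln\ln\ln N/\ln\ln N}\big)$;

(b) $m\wedge K\ge N^\epsilon$ for a fixed $\epsilon>0$, and $s\le cN\ln N$.

Theorems 1 and 4 together give the following.

**Corollary 1.** Uniformly over $m\ge3$ and $K\ge2$, we have $s^*=N^{1+o(1)}$. If $m\wedge K\ge N^\epsilon$ and $N$ is large, then
$$cN\ln N\le s^*\le N\exp\big(C\sqrt{\ln N\ln\ln N}\big).$$

Neither lower bound holds in general for the Gaussian linear model with known variance. There, thinning yields unbiased copies of $M$, and Proposition 2 shows that $\sigma_q^2\ge C\sqrt{N\bar m}$ suffices for every $q$.

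## 5. Discussion

Up to a factor $N^{o(1)}$, the strength needed to count Poisson factors depends only on the larger dimension. We have not closed the gap between $\ln N$ and $e^{C\omega}$ in Corollary 1.

Our guarantees concern criterion (3), and we make no new claim about the likelihood-based ICDT. The regularity conditions of Wang et al. (2025) appear in a supplement that was not available to us, so our comparison is with the dimensional restrictions in their theorem. Chen and Li (2022) also treat missing data and other exponential families, which we do not. Finally, our constants were chosen to simplify the proofs. Practical use would require calibration and a numerical study.

## Supplementary Materials

We use two standard facts.

**(F1)** Let $E$ have independent centered entries of sub-Gaussian norm at most $v$, and let $W$ be $E$, $JE$, or the transpose of either. For fixed orthogonal projections $\Pi_1,\Pi_2$ of ranks $d_1,d_2$,
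$$\mathbb P\big(\|\Pi_1W\Pi_2\|>Cv\sqrt{d_1+d_2+u}\big)\le2e^{-u}.$$
Indeed, each bilinear form in unit vectors has sub-Gaussian norm at most $Cv$, and a net argument applies (Vershynin 2018, proof of Theorem 4.4.5).

**(F2)** Let $\chi$ be a function of independent variables, and obtain $\chi^{(e)}$ by replacing variable $e$ with an independent copy. For $a\ge2$,
$$\|\chi-\mathbb E\chi\|_{L^a}\le C\sqrt a\,\Big\|\Big\{\sum_e(\chi^{(e)}-\chi)^2\Big\}^{1/2}\Big\|_{L^a}.$$
This follows from Theorem 2 of Boucheron et al. (2005) and Jensen's inequality.

### A.1. Proof of Proposition 1

(a) Termwise differentiation and $w(0)=1$ give
$$\lambda\frac d{d\lambda}\mathbb Eh_w(X)=\lambda\,\mathbb E\frac{1-w(X+1)}{X+1}=\mathbb E\{1-w(X)\}.$$

Next, $|h_w(x)-\ln(x+1)|\le\sum_l|w(l)|$. It therefore suffices to show that $V=\ln\{(X+1)/(\lambda+1)\}$ is sub-Gaussian uniformly in $\lambda$.

Let $u\ge1$. Markov's inequality for $e^X$ gives $\mathbb P(V\ge u)\le\exp(1-e^u)$. The event $V\le-u$ is empty unless $\lambda\ge e^u-1$, and it implies $X\le\lambda/e$. Markov's inequality for $e^{-X}$ bounds the probability of the latter by $e^{-\lambda/4}$. Hence $\mathbb P(|V|\ge u)\le2\exp\{-(e^u-1)/4\}$.

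(b) By (a) and (1), with $u=e^{\theta-t}$,
$$\partial_\theta b_D(\theta;t)=-e^{-\pi e^\theta}(1-u)^D(1-e^{-2B}u)^{\kappa D}.$$
Here $|1-u|\le e^{2B}|\theta-t|$ and $0\le1-e^{-2B}u\le1-e^{-4B}$. The choice of $\kappa$ and the identity $b_D(t;t)=0$ give (2). Finally,
$$\sum_l|w(l)|\le\{2(\kappa+1)De^B/\pi\}^{(\kappa+1)D},$$
so (a) gives the sub-Gaussian bound. ∎

### A.2. Proof of Proposition 2

Write $Z'=H+W'$ and $Z''=H+W''$, where $H$ is $\Gamma+JR$ or its transpose. Let $\Pi$ and $\Pi'$ project onto the column spaces of $H$ and $W'$. Both have rank at most $m$.

Apply (F1) with $u=\sqrt N$, conditioning on $W'$ for the term involving $\Pi'$. With probability at least $1-Ce^{-\sqrt N}$,
$$\|W'\|\le Cv\sqrt N,\qquad\|\Pi W'\|+\|\Pi W''\|+\|\Pi'W''\|\le Cv\sqrt{\bar m}.$$
On this event, every unit vector $x$ satisfies
$$\big|x^\top Sx-\|Hx\|^2\big|\le Cv\sqrt{\bar m}\,\|Hx\|+Cv^2\sqrt{N\bar m}\le\tfrac12\|Hx\|^2+C'v^2\sqrt{N\bar m}.$$
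The Courant–Fischer theorem and Weyl's inequality give
$$\gamma_q\ge\tfrac14\sigma_q^2-\tfrac12\|R\|^2-C'v^2\sqrt{N\bar m}>f.$$
If $q<m$, they also give
$$\gamma_{q+1}\le\tfrac32\|R\|^2+C'v^2\sqrt{N\bar m}<f.\qquad∎$$

### A.3. Proof of Proposition 3

(a) The dilation of $Y$ is the symmetric matrix with off-diagonal blocks $Y,Y^\top$ and zero diagonal blocks. Applying $\phi_\tau$ to it gives the dilation of $\Phi_\tau(Y)$. For symmetric matrices $A,A'$ with orthonormal eigenpairs $(a_i,x_i)$ and $(a_j',x_j')$,
$$\|\phi_\tau(A)-\phi_\tau(A')\|_F^2=\sum_{i,j}\{\phi_\tau(a_i)-\phi_\tau(a_j')\}^2(x_i^\top x_j')^2\le4\|A-A'\|_F^2.$$
The two summands of $\Psi_\tau$ have columns in the orthogonal ranges of $I-J$ and $J$, so (a) follows.

(b) Write $\Psi=\Psi_{\sigma/4}$, and note that $\Psi(M)=M$.

*Step 1: expansion.* Let $A$ and $W$ be the dilations of $\Gamma$ and $JE$, for a matrix $E$. Put $G_W=(zI-A-W)^{-1}$. Below, $\oint$ denotes integration over $|z|=\sigma/2$, divided by $2\pi\mathrm i$.

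Suppose that $\|W\|\le\sigma/4$. Each eigenvalue of $A+W$ then has modulus at most $\sigma/4$ or at least $3\sigma/4$. On the contour, $\|G_0\|\le2/\sigma$ and $\|G_W\|\le4/\sigma$. Writing $[\cdot]_{12}$ for the upper right block, we have
$$\Psi(M+E)=M+E-\Big[\oint zG_W\,dz\Big]_{12}.\tag{4}$$
Let $\Pi$ project onto the kernel of $A$. Since $G_0-\Pi/z$ is holomorphic inside the contour, every fixed matrix $Z$ satisfies
$$\oint zG_0\,dz=0,\qquad\oint zG_0ZG_0\,dz=\Pi Z\Pi.\tag{5}$$

Substituting $G_W=\sum_{l=0}^D(G_0W)^lG_0+(G_0W)^{D+1}G_W$ in (4) gives
$$\Psi(M+E)=M+\sum_{l=1}^DP_l(E)+\mathrm{Rem}(E),$$
where $P_l$ is a homogeneous polynomial map of degree $l$. Use this identity to define $\mathrm{Rem}(E)$ for every $E$. With $y=4\|E\|/\sigma$, we claim that
$$|\mathrm{Rem}(E)_{ij}|\le C\sqrt N\,\sigma y^{D+1}.\tag{6}$$
For $y\le1$, this follows from the resolvent bounds. For $y>1$, it follows from $\|P_l(E)\|\le C\sigma(y/2)^l$ and $\|\Psi(M+E)-M\|_F\le2\|E\|_F\le\sqrt N\sigma y$.

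*Step 2: bias.* The finite difference formula gives
$$\sum_kc_k=1,\qquad\sum_kc_kk^{-j}=0\quad(1\le j<D).$$
Also, $\sum_k|c_k|\le2^DD^D/D!\le(2e)^D$.

Expand $\mathbb EP_l(\bar E_k)$ multilinearly, and group the index tuples by the partition of $\{1,\dots,l\}$ that records which indices coincide. A partition with a singleton contributes zero. Any other partition has $b\le l/2$ blocks, and contributes $k^{-l}k(k-1)\cdots(k-b+1)$ times a matrix that does not depend on $k$.

Thus $\mathbb EP_l(\bar E_k)$ is a linear combination of $k^{-j}$ for $1\le j<l$, and the weights $c_k$ annihilate it. By (F1), the $L^{D+1}$ norm of $\|\bar E_k\|$ is at most $Cv\sqrt N$. Hence (6) yields
$$|\mathbb EU_{ij}|\le C^D\sqrt N\sigma(v\sqrt N/\sigma)^{D+1}\le C^DvN\delta^D.\tag{7}$$

*Step 3: fluctuation.* Let $E$ be one of the averages $\bar E_k$, and let $E'$ be an independent copy. Put $\chi=\Psi(M+E)_{ij}$, $a=2D+2$, and $\xi=v\ln N$. For large $N$, the event
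$$\Omega=\{\|E\|\le Cv\sqrt N,\ \max_e|E_e'-E_e|\le\xi\}$$
has probability at least $1-e^{-c(\ln N)^2}$.

Let $\mathbf e_k$ denote standard basis vectors. Resampling entry $e=(k,l)$ adds to $W$ the matrix
$$Z_e=y_e(u_k\tilde u_l^\top+\tilde u_lu_k^\top),\qquad y_e=E'_e-E_e,\quad u_k=(J\mathbf e_k,0),\quad\tilde u_l=(0,\mathbf e_l).$$
We have $\sum_ku_ku_k^\top\preceq I$ and $\sum_l\tilde u_l\tilde u_l^\top\preceq I$. On $\Omega$, it follows that for all complex vectors $x,x'$,
$$\sum_e|x^\top Z_ex'|^2\le4\xi^2\|x\|^2\|x'\|^2,\qquad\sum_e\|Z_ex\|^2\le4\xi^2N\|x\|^2,\qquad\|Z_e\|\le2\xi.\tag{8}$$
Since $\delta\le1$ and $N$ is large, both $W$ and $W+Z_e$ have norm at most $\sigma/4$ on $\Omega$.

Let $x_1=(\mathbf e_i,0)$ and $x_2=(0,\mathbf e_j)$. By (4), (5), and the resolvent identity,
$$\begin{aligned}\chi^{(e)}-\chi={}&\frac{y_e}{n}\mathbb 1\{l=j\}+x_1^\top(Z_e-\Pi Z_e\Pi)x_2\\&-\oint z\,x_1^\top(G_WZ_eG_W-G_0Z_eG_0)x_2\,dz\\&-\oint z\,x_1^\top G_WZ_eG_{W+Z_e}Z_eG_Wx_2\,dz.\end{aligned}$$
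We bound the Euclidean norm over $e$ of each term, using (8) and Minkowski's inequality.

1. The first is at most $\xi/\sqrt n\le B\xi\sqrt N/\sigma$, because $\sigma^2\le\|\Gamma\|_F^2\le B^2np$.
2. The entries of $\Gamma$ are bounded by $2B$. So $\|(I-\Pi)x\|\le\|Ax\|/\sigma\le2B\sqrt N/\sigma$ for $x=x_1,x_2$. Since $Z_e-\Pi Z_e\Pi=(I-\Pi)Z_e+\Pi Z_e(I-\Pi)$, the second is at most $C\xi\sqrt N/\sigma$.
3. Since $\|G_W-G_0\|\le8\|W\|/\sigma^2$, the third is at most $C\xi v\sqrt N/\sigma$.
4. By the last two bounds in (8), the fourth is at most $C\xi^2\sqrt N/\sigma$.

Thus $\{\sum_e(\chi^{(e)}-\chi)^2\}^{1/2}\le C\delta$ on $\Omega$.

By (a), the same quantity is always at most $2\|E'-E\|_F$. By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ to its $L^a$ norm is at most
$$CNv\sqrt a\exp\{-c(\ln N)^2/a\}\le v/N\le C\delta,$$
where we used $a\le4\sqrt{\ln N}$ and $\sigma\le BN$.

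Now (F2) gives $\|\chi-\mathbb E\chi\|_{L^a}\le C\sqrt a\,\delta$. Summing with weights $|c_k|$ and adding (7) proves (b). ∎

### A.4. Proof of Theorem 1

There are $O((\ln N)^2)$ folds. By Proposition 1, conditionally on its pilot, every transformed fold has centered entries of sub-Gaussian norm at most $v=e^{C\omega}$.

Choose $C_0$ so that $\delta\le e^{-2\omega}$ in Proposition 3. Since $D\omega\ge\ln N$, we have $\delta^D\le N^{-2}$. Also $D=o(\omega)$ and $\omega=o(\ln N)$. For large $N$, the bound in Proposition 3 is therefore at most $e^{-\omega}$, and
$$\sum_{i,j}\mathbb E|U_{ij}|^{2D+2}\le N^2e^{-2D\omega}\le1.\tag{9}$$

Let $R_r=b_D(M;\hat M_r)$, and condition on the folds used before round $r$. Then $\bar Y_k=M+R_r+\bar E_k$, where the noise satisfies the assumptions of Proposition 3. Hence
$$\sum_kc_k\Psi_{\sigma/4}(\bar Y_k)-M=U+V,\qquad\|V\|_F\le2(2e)^D\|R_r\|_F,$$
and (9) holds conditionally.

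After clipping, $\Delta=\hat M_{r+1}-M$ satisfies $|\Delta_{ij}|\le(|U_{ij}|+|V_{ij}|)\wedge2B$. We apply (2) in two cases.

- If $|U_{ij}|\ge|V_{ij}|$, then $|(R_{r+1})_{ij}|\le|U_{ij}|^{D+1}$.
- Otherwise, $|(R_{r+1})_{ij}|\le2\cdot50^{-D}|V_{ij}|$.

Because $4(2e/50)^D\le1/2$, we obtain
$$\mathbb E\|R_{r+1}\|_F^2\le1+\tfrac14\mathbb E\|R_r\|_F^2.$$

As $\|R_0\|_F^2\le B^2N^2$ and $4^{-T}\le N^{-2}$, it follows that $\mathbb E\|R_T\|_F^2\le C$. So $\|R_T\|_F^2\le N$ with probability at least $1-C/N$. On that event, Proposition 2 applies conditionally to the last two folds, after increasing $C_0$ if necessary. ∎

### A.5. Proof of Theorem 2

Write $Y=M+b_1(M;0)+E$. By Proposition 1 and (F1), $\|E\|\le\tau$ with probability at least $1-2e^{-N}$.

On this event, $\Phi_\tau(\Gamma+JE)$ has rank at most $q$. Since $|\phi_\tau(x)-x|\le\tau$, the matrix $\Psi_\tau(M+E)-M$ has rank at most $2q+1$ and norm at most $2\tau$.

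By (2), $b_1(\cdot;0)$ is $1/100$-Lipschitz on $[-B,B]$. Each update therefore satisfies
$$\|\hat M_{\rm new}-M\|_F\le\tfrac1{50}\|\hat M_{\rm old}-M\|_F+2\tau\sqrt{2q+1}.$$
The final pilot has $\|\hat M-M\|_F^2\le CqN$, so (2) gives $\|b_D(M;\hat M)\|_F^2\le Ce^{-D}qN$. Now apply Proposition 2 conditionally on the first fold, with $v\le(D+1)^{CD}$. ∎

### A.6. Proof of Theorem 3

The first calculation follows Orlitsky, Suresh, and Wu (2016). Let
$$\varphi(y)=\sum_l\frac{(-y)^l}{l!}\,\mathbb P\{\mathrm{Poisson}(\beta)\ge l\}.$$
Then $\varphi(0)=1$ and
$$\varphi'(y)+\varphi(y)=e^{-\beta}\sum_l\frac{(-\beta y)^l}{(l!)^2}.$$
The last series is the Bessel function of order zero at $2\sqrt{\beta y}$, which has modulus at most one for $y\ge0$. Hence $|\varphi(y)-e^{-y}|\le e^{-\beta}$.

For $X\sim\mathrm{Poisson}(\lambda)$, this gives
$$|\mathbb Ew(X)|=e^{-\lambda}|\varphi\{(\beta-1)\lambda\}|\le e^{-\beta\lambda}+e^{-\beta-\lambda}\le\frac2{1+\beta\lambda}.$$
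Integrating the identity in Proposition 1(a) from $\lambda$ to infinity shows that, for a constant $c_w$,
$$|\mathbb Eh_w(X)-\ln\lambda-c_w|\le2\ln\{1+1/(\beta\lambda)\}.$$

Additive constants do not affect $S$. We may therefore use Proposition 2 with
$$|R_{ij}|\le2\ln(1+2e^{-\theta_{ij}}/\beta).$$
This is at most $4/\sqrt\beta$ if $\theta_{ij}\ge-\frac12\ln\beta$. Otherwise it is at most $C|\theta_{ij}|$ for large $N$. The moment assumption yields
$$\|R\|_F^2=O\{np(\ln\ln N)^{-\epsilon}\}=o(f).$$

Finally, $\mathbb P\{\mathrm{Poisson}(\beta)\ge l\}\le\beta^l/l!$, so $v\le Ce^{\beta^2}\le CN^{1/16}$. Thus $v^2\sqrt{N\bar m}\le CnpN^{-1/8}=o(f)$. Since $f=o(\sigma_q^2)$, Proposition 2 applies. ∎

### A.7. Proof of Theorem 4

Let $\mathcal P$ be the space of real polynomials $P(x,z)$ of degree at most $D$ in $x$ and less than $k$ in $z$. Put $\|P\|_*=\max_{|t|\le1/2}|P(e^t,t)|$.

**Lemma 1.** For an absolute constant $C\ge1$ and $\Lambda=(Ck)^{(D+1)k}$, every $P\in\mathcal P$ satisfies $\|\partial_zP\|_*\le\Lambda\|P\|_*$.

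*Proof.* Fix $|t_0|\le1/2$ and write
$$\psi(t)=P(e^{t_0+t},t_0+t)=\sum_{j=0}^De^{jt}Q_j(t),\qquad\deg Q_j<k.$$
We must bound $\partial_zP(e^{t_0},t_0)=\sum_jQ_j'(0)$. Let $\nu=(D+1)k$, and choose the sign of $d=\pm1/(2\nu)$ so that $|t_0+ld|\le1/2$ for $0\le l<\nu$.

By Hermite interpolation at the points $e^{jd}$, there is a polynomial $\sum_{l<\nu}a_lx^l$ such that, for each $j=0,\dots,D$,
$$\sum_la_le^{uld}=u-j+O\{(u-j)^k\}\qquad\text{as }u\to j.$$
Apply $Q_j(\partial_u)$ at $u=j$ and sum over $j$. This gives $\sum_jQ_j'(0)=\sum_la_l\psi(ld)$, so it suffices to bound $\sum_l|a_l|$.

Put $\Upsilon(x)=\prod_j(x-e^{jd})^k$. Hermite's formula, with $y=e^{ud}$, reads
$$\sum_la_lx^l=\sum_{j=0}^D\frac1{2\pi\mathrm i}\int_{|u-j|=1/3}\frac{\Upsilon(y)-\Upsilon(x)}{y-x}\,\frac{u-j}{\Upsilon(y)}\,dy.$$
On these contours $|ud|\le1/2$, so $|y-e^{j'd}|\ge|d||u-j'|/2$. Moreover,
$$\prod_{j'=0}^D|u-j'|\ge3^{-D-1}j!(D-j)!\ge\{c(D+1)\}^{D+1}.$$
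Therefore $|\Upsilon(y)|\ge(c/k)^\nu$.

As a polynomial in $x$, the first quotient has absolute coefficient sum at most $C^\nu$, because $y$ and all the nodes have modulus at most 2. The contours have bounded total length in the $y$-plane. Hence $\sum_l|a_l|\le(Ck)^\nu$. ∎

**Lemma 2.** Let $\eta=1/(2\Lambda)$. There are probability measures $\mu_0,\mu_1$ on $[-1/2,1/2]$ such that
$$\int P(e^t,t)\,d\mu_0(t)=\int P(e^t,t+\eta)\,d\mu_1(t)\qquad\text{for all }P\in\mathcal P.$$

*Proof.* Otherwise the two compact convex sets of attainable moment vectors are disjoint. Since $\mathcal P$ contains the constants, strict separation gives $P\in\mathcal P$ with $P(e^t,t)<0<P(e^t,t+\eta)$ for all $|t|\le1/2$. At a point attaining $\|P\|_*$, Taylor's formula and Lemma 1 give
$$\|P\|_*<P(e^t,t+\eta)-P(e^t,t)\le(e^{\eta\Lambda}-1)\|P\|_*<\|P\|_*,$$
a contradiction. ∎

*Two priors.* Take positive integers $H,\ell,D,k$ satisfying
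$$H\le N^{1/4},\quad H<K,\quad H(\ell+1)\le2m/3,\quad D\ge30\ell,\quad(15\ell/D)^D\le N^{-3}.\tag{10}$$
Let $\rho=N^{-3/k}/2$. Let $\mu_*$ be the law on $\{-1,1\}$ with the same mean as $\mu_1$. Its variance is at least $3/4$.

Under hypothesis $\iota\in\{0,1\}$, draw $\zeta\sim\mathrm{Bernoulli}(1/2)$. Given $\zeta$, draw $t_1,\dots,t_H$ independently, from $\mu_*$ if $\zeta=0$ and from $\mu_\iota$ if $\zeta=1$. Form a vector in $\mathbb R^m$ by concatenating the blocks
$$\big(\underbrace{t_h,\dots,t_h}_{\ell},\ \rho(t_h+\iota\eta\zeta)\big),\qquad h=1,\dots,H,$$
and padding with zeros. Use $N$ independent such vectors as the rows of $M$ if $n\ge p$, and as its columns otherwise. All entries lie in $[-1,1]$.

*The data distributions are close.* Consider a block with log-intensities $(t,\dots,t,\rho z)$, where $|t|,|z|\le1$. We approximate its probability mass function in $\ell^1$.

The law of the first $\ell$ counts is the convolution exponential of $e^t\Xi$. Here $\Xi$ has mass one at each coordinate vector and mass $-\ell$ at zero, so its norm is $2\ell$. Truncating the exponential series at degree $D$ incurs error at most
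$$\sum_{j>D}(2e\ell)^j/j!\le(15\ell/D)^D\le N^{-3}.$$

The law $\mathrm{Poisson}(e^\theta)$ is an entire $\ell^1$-valued function of $\theta$, with norm at most $e^{2e}$ on $|\theta|\le1$. By Cauchy's estimate, its Taylor polynomial of degree $k-1$ has error at most $C\rho^k\le CN^{-3}$ at $\theta=\rho z$.

Every coordinate of the product of these two approximations belongs to $\mathcal P$, as a function of $(e^t,z)$. By Lemma 2, the two laws of a block of counts given $\zeta=1$ are within $CN^{-3}$ in total variation. Given $\zeta=0$, they coincide. Blocks are conditionally independent, so the two laws of the whole data matrix are within $CNH\cdot N^{-3}=o(1)$.

*The numbers of factors differ.* Under $\iota=0$, the latent vector $(t_1,\dots,t_H)$ has covariance at least $\frac38I$. Under $\iota=1$, the conditional mean of $t_h$ does not depend on $\zeta$. The latent vector $(t_1,\dots,t_H,\zeta)$ then has diagonal covariance, at least $\frac14I$.

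In both cases the sample covariance has mean squared Frobenius error $O(H^2/N)=o(1)$. It is therefore at least $\frac18I$ with probability tending to one.

The linear map from latent vectors to log-intensities sends $(a,b)\in\mathbb R^H\times\mathbb R$ to a vector of squared norm
$$\ell\|a\|^2+\rho^2\sum_h(a_h+\eta b)^2\ge\tfrac12\min(\ell,H\rho^2\eta^2)(\|a\|^2+b^2).$$
For $\iota=0$, take $b=0$. If $n<p$, centering by $J$ retains at least a third of this squared norm, since the vector has at most $2n/3$ nonzero coordinates.

Consequently, with probability tending to one under hypothesis $\iota$,
$$q=H+\iota,\qquad\sigma_q^2\ge s_0:=cN\min(\ell,H\rho^2\eta^2).$$
Any estimator of $q$ yields a test between the two priors, whose two error probabilities sum to at least $1-o(1)$. Thus $\mathcal R(K,s)\ge1/2-o(1)$ for all $s\le s_0$.

*Choice of parameters.* For (a), take
$$H=\ell=1,\qquad D=\lceil4\ln N/\ln\ln N\rceil,\qquad k=\big\lceil\sqrt{\ln\ln N/\ln\ln\ln N}\,\big\rceil.$$
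Then (10) holds for large $N$, and
$$\ln\frac1{\rho\eta}\le C\Big\{\frac{\ln N}k+Dk\ln(Ck)\Big\}\le C\ln N\sqrt{\frac{\ln\ln\ln N}{\ln\ln N}}.$$

For (b), we may assume $\epsilon\le1/2$. Take $H=\lfloor N^{\epsilon/2}\rfloor$ and $k=\lceil48/\epsilon\rceil$, so that $\rho^2\ge N^{-\epsilon/8}/4$. Take $D=\lceil c_1\ln N\rceil$, with $c_1$ small enough that $\eta^2\ge N^{-\epsilon/8}$ for large $N$. Then take $\ell=\lfloor c_2\ln N\rfloor$, with $c_2$ small enough that (10) holds. For large $N$ we have $H\rho^2\eta^2\ge cN^{\epsilon/4}\ge\ell$, so $s_0\ge cN\ln N$. ∎
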